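# Adaptive Context Tree Weighting Misses the True Tree and Outperforms It

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive Context Tree Weighting (CTW) runs a Krichevsky-Trofimov estimator with discount rate $\gamma$ at every node of a context tree. Its redundancy has been bounded by comparing it with the true tree. We ask whether it actually selects that tree, and show that it does not, even on coin flips. With unbounded depth, after $N$ bits the algorithm spreads the data over order $N\gamma/\ln^2(e/\gamma)$ contexts. This overfitting improves compression: the code is shorter than the one built on the true tree by $\Theta(N\gamma/\ln(e/\gamma))$. Both orders are sharp in $N$ and $\gamma$. They hold for every memoryless source, and for every tree source with positive transition probabilities once $\gamma$ is small. With bounded depth, the posterior converges to the memoryless model for no memoryless source, but it does so for some sources with memory.

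*Keywords:* Context tree weighting, discounting, compression, redundancy, model selection

## 1 Introduction

Discounting is a cheap way of making an estimator follow a changing source. O'Neill et al. (2012) applied it to the Krichevsky-Trofimov (KT) estimators inside the CTW algorithm of Willems et al. (1995). Sunehag et al. (2012) bounded the redundancy of windowed KT estimation and argued that discounting behaves similarly. They passed from a single estimator to adaptive CTW by the usual argument, in which one pays a constant to name the true tree and then adds the redundancies of its leaves.

For regular CTW this argument describes what the algorithm does, because the posterior concentrates on the true tree. Our question is which trees the adaptive algorithm selects, and whether the comparison with the true tree is still tight.

The answer depends on the fact that a node is discounted only when it is visited. A node then pays about $\gamma/4$ nats per visit for ever, after a start-up cost of order $\Lambda=\ln(e/\gamma)$. Splitting a node does not change the total number of visits, so an unnecessary split has no running cost. At a node with $M$ visits it costs order $\Lambda$ once, and it changes the code length by a centred random amount of order $\sqrt{\gamma M}$. The mixture keeps the lucky splits. This suggests that splitting continues until $M\approx\Lambda^2/\gamma$, with a profit of order $\Lambda$ per leaf. Section 2 proves matching upper and lower bounds for both quantities, and Section 3 treats bounded depth.

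**Related work.** For regular CTW of bounded depth, the posterior probability of the true tree tends to one almost surely (Kontoyiannis 2022, Theorem 3.6). Papageorgiou and Kontoyiannis (2022) give rates. Csiszár and Talata (2006) prove consistency of KT tree selection when the depth is $o(\ln N)$. Csiszár and Shields (2000) show that KT order selection without a bound on the order fails for the fair coin. That failure comes from contexts seen only once, while ours occurs at contexts seen many times and for all parameter values.

For estimators that forget, the results we know concern redundancy and do not describe the posterior (Kawabata and Rashid 2003, Sunehag et al. 2012, Mattern 2015). Berk (1966) and Yang and Zhu (2018) show that a posterior can wander between equally wrong models. Theorem 10 is an instance of their mechanism, with the tie created by discounting. Our proofs use the martingale decomposition of Gordin (1969) and trees of the kind introduced by Tunstall (1967).

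## 2 Discounted Estimation in a Tree of Unbounded Depth

Let $\lambda=1-\gamma\in(0,1)$. After receiving $y_{1:k}$, the discounted KT estimator has counts and probability of a one given by

$$a_k=\sum_{i\le k}\lambda^{k-i+1}(1-y_i),\qquad b_k=\sum_{i\le k}\lambda^{k-i+1}y_i,\qquad p_k=\frac{b_k+1/2}{a_k+b_k+1}.$$

For i.i.d. Bernoulli($\theta$) input, its steady state is distributed as $\bar p=\gamma(\frac12+\sum_{i\ge1}\lambda^iy_i)$. The steady state redundancy is $r(\theta)=E\,KL(\theta\|\bar p)$.

A node is a binary word $v$, with children $0v$ and $1v$. It lies *below* $s$ if $s$ is a suffix of $v$, where $v=s$ is allowed. A tree is identified with its finite set of leaves, exactly one of which is a suffix of any given past.

The source $(x_t)_{t\in\mathbb Z}$ is a stationary tree source with minimal tree $S$ of depth $d_0$. Thus $x_t=1$ has conditional probability $\theta_s\in(0,1)$ when the past ends in $s\in S$. The bits before time 1 serve only as context. At time $t\ge1$, every suffix of the past is *visited* and receives $x_t$. We write $\pi_v$ for the probability of a visit to $v$, $N_v$ for the number of visits up to time $N$, and $M_v=N\pi_v$.

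Let $P_v$ be the probability that the estimator at $v$ gives to the bits it receives up to time $N$, and let $P_T=\prod_{v\in T}P_v$. The CTW prior $w$ grows a tree by splitting each node of depth less than $D$ with probability $1/2$. The tree is almost surely finite even when $D=\infty$ (compare Willems 1998). The coding probability, posterior and expected redundancy of adaptive CTW are

$$P_w=\sum_Tw(T)P_T,\qquad \nu_N(T)=\frac{w(T)P_T}{P_w},\qquad R_N=E\ln\frac{\mu}{P_w},$$

where $\mu$ is the true conditional probability of $x_{1:N}$.

Put $\rho=\sum_{s\in S}\pi_sr(\theta_s)$. By Lemma 2 below, $\rho=\gamma/4+O(\gamma^{3/2})$, and the code $P_T$ has expected redundancy $N\rho+O(1)$ when $T$ is $S$ or any fixed refinement of $S$.

**The selected trees and their redundancy.** We say that $\gamma$ *resolves* the source if, for every internal node $v$ of $S$,

$$P_v\Big/\prod_{s\in S\text{ below }v}P_s\to0\quad\text{in probability.}$$

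Every $\gamma$ resolves a memoryless source, since there are no internal nodes. Fix any $\bar\gamma<1$ and assume $\gamma\le\bar\gamma$. Throughout, $c$ and $C$ denote positive constants that depend only on the source and on $\bar\gamma$, and

$$\Lambda=\ln(e/\gamma),\qquad M^*=\Lambda^2/\gamma.$$

**Theorem 1.** *Every sufficiently small $\gamma$ resolves the source. If $\gamma$ resolves the source and $D=\infty$, then the following hold.*

*(a) For all $N\ge N_0(\gamma)$,*

$$\rho-\frac{C\gamma}{\Lambda}\ \le\ \frac{R_N}{N}\ \le\ \rho-\frac{c\gamma}{\Lambda}.$$

*(b) For every $\varepsilon>0$ there is a $K$, independent of $\gamma$, such that for all $N\ge N_0(\gamma,\varepsilon)$,*

$$E\sum_T\nu_N(T)\sum_{v\in T}\pi_v\,\mathbf 1\{M_v\notin[M^*/K,\,KM^*]\}\le\varepsilon.$$

Part (b) says that nearly all of the probability is carried by leaves whose expected number of visits is of order $M^*$, however long the file is.

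The proof uses six lemmas. We will repeatedly apply Burkholder's inequality in the form $\|\max_{k\le m}|X_k|\|_4^2\le C\sum_{k\le m}\|X_k-X_{k-1}\|_4^2$, valid for martingales started at zero.

**A single estimator.** Let the $y_i$ be i.i.d. Bernoulli($\theta$). Put $\xi_i=y_i-\theta$, $\sigma^2=\theta(1-\theta)$, $r=r(\theta)$ and $f(p)=KL(\theta\|p)$. Define $Z_0=0$, $Z_{k+1}=\lambda(Z_k+\xi_{k+1})$ and $\alpha_k=1/\sum_{i=0}^k\lambda^i$. Then

$$p_k=\theta+\alpha_k(Z_k+\tfrac12-\theta),\qquad \alpha_k\ge\tfrac1{k+1},\qquad 0\le\alpha_k-\gamma=\lambda^{k+1}\alpha_k\le\tfrac1{k+1}.$$

Writing $p(1)=p$ and $p(0)=1-p$, set

$$Y_k=rk+\sum_{i\le k}\ln\frac{p_{i-1}(y_i)}{\theta(y_i)},\qquad h_k=\sum_{j\ge k}\big(E[f(p_j)\mid y_{1:k}]-r\big).$$

**Lemma 2.** *There are functions $g_k$ of $y_{1:k}$ such that, for every input string,*

$$Y_k=X_k+h_k-h_0,\qquad X_k=\sum_{i<k}g_i\xi_{i+1}.\tag{1}$$

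*They satisfy the following bounds.*

*(i) $r=\gamma/4+O(\gamma^{3/2})$, and $|h_k|,|g_k|\le B:=C/\gamma^2$.*

*(ii) $c\Lambda-C\le h_0\le C\Lambda$, and $\|\max_{1/\gamma\le k\le m}|h_k|\|_4\le C(\gamma m)^{1/4}$ for $m\ge1/\gamma$.*

*(iii) $\sum_{k<m}\|g_k-\gamma Z_k/(2\sigma^2)\|_4^2\le C(\Lambda+\gamma^2m)$ and $\sum_{k<m}\|g_k\|_4^2\le C(\Lambda+\gamma m)$.*

*Proof.* Let $\phi(p)=\ln\frac{p}{1-p}-\ln\frac{\theta}{1-\theta}$, so that $\ln(p(y)/\theta(y))=(y-\theta)\phi(p)-f(p)$.

Suppose that $q\in[\alpha/2,1-\alpha/2]$ is random and that $P(|q-\theta|>z)\le Ce^{-cz^2/\alpha}$ for all $z>0$. Use Taylor's theorem where $|q-\theta|\le\sigma^2/2$. The complement has probability at most $Ce^{-c/\alpha}$, and $f,f',\phi$ are $O(1/\alpha)$ there. This gives

$$\|f'(q)\|_8\le C\sqrt\alpha,\qquad \Big\|f'(q)-\frac{q-\theta}{\sigma^2}\Big\|_4+\Big\|\phi(q)-\frac{q-\theta}{\sigma^2}\Big\|_4+\|f(q)\|_4\le C\alpha,\tag{2}$$

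and $Ef(q)=E(q-\theta)^2/(2\sigma^2)+O(\alpha^{3/2})$. By Hoeffding's inequality these estimates apply to $p_j$ with $\alpha=\alpha_j$, and to $\bar p$ with $\alpha=\gamma$. Since $E(\bar p-\theta)^2=\gamma\sigma^2/2+O(\gamma^2)$, the formula for $r$ follows.

For $j\ge k$, let $\bar p_j$ be the steady state estimate formed from an independent infinite past followed by $y_{k+1:j}$. Then $E[f(\bar p_j)\mid y_{1:k}]=r$. If $\bar Z$ is the value of $Z$ for that past, then

$$p_j-\bar p_j=\lambda^{j+1}\alpha_j(Z_j+\tfrac12-\theta)+\gamma\lambda^{j-k}(Z_k-\bar Z).$$

This is at most $C\lambda^{j-k}$ in absolute value, and $|f'|\le C/\gamma$ on the relevant range. Hence $|h_k|\le C/\gamma^2$. The $L^8$ norm of the same difference is at most $C\lambda^{j-k}\sqrt{\alpha_j}$, so convexity of $f$ and (2) give

$$\|h_k\|_4\le C\sum_{j\ge k}\lambda^{j-k}\alpha_j.$$

The right side is at most $C\Lambda$ for $k=0$ and at most $C$ for $k\ge1/\gamma$.

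For the lower bound on $h_0$, take $k=\lceil1/\gamma\rceil$ in $h_0=\sum_{j<k}(Ef(p_j)-r)+Eh_k$. Pinsker's inequality gives $Ef(p_j)\ge2\operatorname{Var}p_j\ge c/j$ for $1\le j<k$. Thus $h_0\ge c\Lambda-C$.

Both $Y_{k+1}-Y_k$ and $h_{k+1}-h_k$ have conditional mean $r-f(p_k)$. Their difference is a centred function of one bit, so it equals $g_k\xi_{k+1}$ with

$$g_k=\phi(p_k)-\sum_{j>k}E[f(p_j^1)-f(p_j^0)\mid y_{1:k}].\tag{3}$$

Here $p_j^y$ is $p_j$ with $y_{k+1}$ set to $y$. This proves (1) and the rest of (i).

The difference in (3) equals $\alpha_j\lambda^{j-k}f'(q_j)$ for some $q_j$ between $p_j^0$ and $p_j^1$. Since $|q_j-p_j|\le\alpha_j$, (2) applies to $q_j$. Also $E[Z_j\mid y_{1:k}]=\lambda^{j-k}Z_k$ and $\sum_{j>k}\alpha_j^2\lambda^{j-k}\le4\alpha_k$. Therefore, in $L^4$,

$$g_k=\Big(\alpha_k-\sum_{j>k}\alpha_j^2\lambda^{2(j-k)}\Big)\frac{Z_k}{\sigma^2}+O(\alpha_k).$$

The bracket is $\gamma/2+O(\gamma^2+\frac1{k+1})$, and $\|Z_k\|_4^2\le C\min\{k,1/\gamma\}$. So

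$$\|g_k-\gamma Z_k/(2\sigma^2)\|_4^2\le C\big(\gamma^2+\tfrac1{k+1}\big).$$

Summing, and using $\ln m\le2\Lambda+\gamma^2m$, proves (iii).

Finally, $h_{k+1}-h_k=(r-f(p_k))+(\phi(p_k)-g_k)\xi_{k+1}$. For $k\ge1/\gamma$ the two terms have $L^4$ norms $O(\gamma)$ and $O(\sqrt\gamma)$. By Burkholder's inequality, the maximum of $|h_k|$ over a block of $\lceil1/\gamma\rceil$ such indices has bounded fourth moment. Summing over the blocks completes (ii). □

**Visit counts.** For $0<M<N$, let $\mathcal C(M)$ be the tree whose internal nodes are those with $M_v>M$. Let $\Omega_v$ be the event $M_v/2\le N_v\le2M_v$.

**Lemma 3.** *There is a $\delta\in(0,1/2]$ with $\delta\le\theta_s\le1-\delta$ and $\pi_{av}\ge\delta\pi_v$ for all $s\in S$, all nodes $v$ and both bits $a$. Every $v\in\mathcal C(M)$ has $\delta M<M_v\le M$, and fewer than $N/(\delta M)$ nodes have $M_v>M$. Moreover,*

$$P(\Omega_v^c)\le C/M_v,\qquad E[N_v;\Omega_v^c]\le C.$$

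*Proof.* Changing the first bit of a word changes at most $d_0+1$ transition probabilities. This gives $\delta$. The counting statements follow from $\sum_{v\in\mathcal C(M)}M_v=N$.

Given the bits before time $t$, the probability of a visit to $v$ at time $t+j$ differs from $\pi_v$ by at most $Ce^{-cj}$. Indeed, for $j\le|v|$ both numbers are at most $(1-\delta)^j$. For $j>|v|$, the Markov state at the start of the word is within $Ce^{-c(j-|v|)}$ of stationarity in total variation, and the word has probability at most $(1-\delta)^{|v|}$ from any state.

Hence $\operatorname{Var}N_v\le CM_v$. The last two bounds follow from Chebyshev's inequality and from $N_v\le6(N_v-M_v)^2/M_v$ on $\Omega_v^c$. □

Call $v$ *pure* if it lies below some $s\in S$, and then put $\theta_v=\theta_s$. Each bit received by a pure node is Bernoulli($\theta_v$) given the entire past, so Lemma 2 applies to it. Superscripts will indicate the node. Define

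$$Y_v=Y^v_{N_v},\qquad X_v=X^v_{\min\{N_v,\lfloor2M_v\rfloor\}}.$$

Then $X_v$ is the value at time $N$ of a martingale in the time $t$ of the source, and this martingale moves only at visits to $v$. If $M_v\ge2/\gamma$, we have

$$\|X_v\|_4\le C\sqrt{\Lambda+\gamma M_v},\qquad E|Y_v-X_v|\le C\big(\Lambda+(\gamma M_v)^{1/4}\big).\tag{4}$$

The first bound follows from Lemma 2(iii). The second follows on $\Omega_v$ from Lemma 2(ii). On $\Omega_v^c$ it follows from $|Y_v|\le C\Lambda N_v$, Lemma 3 and the Cauchy-Schwarz inequality.

**Splitting a node.** We next show that splitting a pure node $s$ causes fluctuations of the predicted size, uniformly in $s$. A visit to $s$ has *label* $a$ if it is also a visit to $as$. Let $Q_m$ be the sum of $(g^{as}-g^s)^2$ over the first $m$ visits to $s$, using the label and coefficients current at each visit. A run of consecutive visits is *alternating* if both the labels and the received bits alternate.

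**Lemma 4.** *(i) If $|s|\ge d_0$, there is a bijection $\chi$ of $\{0,1\}$ with the following property. At a visit with label $a$, with conditional probability at least $\delta^2$, the received bit is $\chi(a)$ and the next label is $1-a$.*

*(ii) There is an $\ell$ such that, for every pure $s$, each alternating run of $\ell$ visits increases $X^{0s}+X^{1s}-X^s$ by at least $1$ and $Q$ by at least $1/\ell$. One $\ell$ serves for all $\gamma$ in a compact subset of $(0,1)$.*

*Proof.* (i) After $s$ receives $y$, the past ends in $sy$. The next label is a bit of this word or a later bit. Its conditional law $\Pi(y,\cdot)$ therefore depends only on $y$. Comparing long-run frequencies gives $\sum_y\theta_s(y)\Pi(y,a)=\pi_{as}/\pi_s\ge\delta$.

So every column of the $2\times2$ matrix $\Pi$ contains an entry that is at least $\delta$, and so does every row. One of the two diagonals must then consist of such entries. This diagonal defines $\chi$.

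(ii) During the run each child receives a constant string, and its probability for the coming bit tends to $1-\gamma/2>1/2$. At $s$ that probability tends to $(1+\lambda^2)/(2+2\lambda)<1/2$. Convergence is geometric, uniformly in the initial counts.

For large $\ell$, the quantity $Y^{0s}+Y^{1s}-Y^s=\ln(P_{0s}P_{1s}/P_s)$ therefore increases by at least $6B+1$. Now apply (1) for the first claim, and the Cauchy-Schwarz inequality for the second. □

**Lemma 5.** *For every $\eta>0$ there are $c_\eta,A_\eta>0$, independent of $\gamma$ and $s$, such that $P(Q_m<c_\eta\gamma m)\le\eta$ whenever $|s|\ge d_0$ and $\gamma m\ge A_\eta\Lambda$.*

*Proof.* We first treat $\gamma$ below a threshold $\gamma_\eta$. Let $U_i,V_i^0,V_i^1$ be the values of $Z$ at $s,0s,1s$ just before the $i$th visit to $s$, and let $a(i)$ be its label. Put

$$e_i=U_i-V_i^{a(i)},\qquad \omega_i=V_i^1-V_i^0.$$

The parent and the visited child receive the same bit, so $U_{i+1}-V_{i+1}^{a(i)}=\lambda e_i$. Consequently

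$$|\omega_{i+1}|\le|e_i|+|e_{i+1}|\quad\text{whenever }a(i+1)\ne a(i).\tag{5}$$

We show that $\omega_i$ is rarely small, by a discrete form of Tanaka's formula. Its increments are $\pm(\lambda\xi_i-\gamma V_i^{a(i)})$, which have absolute value at most 1. Counting each child's visits separately gives

$$E\sum_{i\le m}|V_i^{a(i)}|\le2\sum_{k<m}E|Z_k|\le Cm/\sqrt\gamma.$$

Hence $E|\omega_{m+1}|\le\sqrt m+C\sqrt\gamma\,m\le C\sqrt\gamma\,m$.

For $z\ge1$, let $\psi$ satisfy $\psi(0)=\psi'(0)=0$, with $\psi''=1$ on $[-2z,2z]$ and $\psi''=0$ elsewhere. The conditional mean of $\psi(\omega_{i+1})-\psi(\omega_i)$ is at least

$$\tfrac12\lambda^2\sigma^2\,\mathbf 1\{|\omega_i|\le z\}-2z\gamma|V_i^{a(i)}|.$$

Summing, and using $\psi(x)\le2z|x|$, yields $E\,\#\{i\le m:|\omega_i|\le z\}\le Cz\sqrt\gamma\,m$.

Take $z=z_\eta/\sqrt\gamma$ with $z_\eta$ small, and require $\gamma_\eta\le z_\eta^2$. With probability at least $1-\eta/3$, at most $\delta^2m/4$ indices have $|\omega_i|\le z$. By Lemma 4(i), for large $A_\eta$ the first $m$ labels change at least $\delta^2m/2$ times with probability at least $1-\eta/3$. On both events, (5) gives $\sum_{i\le m}e_i^2\ge\delta^2mz^2/16$. Thus

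$$\sum_{i\le m}\Big(\frac{\gamma e_i}{2\sigma^2}\Big)^2\ge4c_\eta\gamma m$$

for some $c_\eta>0$.

By Lemma 2(iii) at the three nodes, replacing $\gamma e_i/(2\sigma^2)$ by $g^s-g^{a(i)s}$ makes errors whose sum of squares has mean at most $C(\Lambda+\gamma^2m)$. For small $\gamma_\eta$ and large $A_\eta$, that sum is at most $c_\eta\gamma m$ with probability at least $1-\eta/3$. The triangle inequality finishes this case.

For $\gamma\in[\gamma_\eta,\bar\gamma]$, divide the visits into blocks of length $\ell$. By Lemma 4, each block adds at least $1/\ell$ to $Q$ with conditional probability at least $\delta^{2\ell}$. Comparison with a binomial variable proves the claim, after adjusting $c_\eta$ and $A_\eta$. □

Let

$$\Gamma_s=\max\{Y_s,\ Y_{0s}+Y_{1s}\}-4\ln2.$$

This is the profit from choosing in hindsight whether to split $s$, less an allowance for the prior.

**Lemma 6.** *For every $\varepsilon>0$ there are $\kappa>0$ and $A\ge1$, independent of $\gamma$, with the following property. Put $M=AM^*$ and $u=\sqrt{\gamma M}$. For large $N$, every $s\in\mathcal C(M)$ satisfies*

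$$\Gamma_s\ge\kappa u+W_s-F_s.$$

*Here $F_s\ge0$ and $EF_s\le\varepsilon\kappa u$, while the $W_s$ are centred and pairwise orthogonal, with $EW_s^2\le Cu^2$.*

*Proof.* For large $N$ all these nodes have length at least $d_0$. Put $J=X_{0s}+X_{1s}-X_s$, and let $\langle J\rangle$ be its predictable quadratic variation. Since $u=\sqrt A\,\Lambda$, (4) gives, for large $A$,

$$\Gamma_s\ge X_s+\tfrac12J+\tfrac12|J|-F',\qquad F'\ge0,\quad EF'\le Cu/A^{1/4}.$$

Lemma 2(iii) also gives $\|J\|_4\le Cu$ and $\|\langle J\rangle\|_2\le Cu^2$.

Fix $\eta\in(0,1)$ and put $m=\lfloor\delta^2M/2\rfloor$. None of the three martingales is stopped during the first $m$ visits to $s$. Thus $\langle J\rangle\ge\sigma^2Q_m$ on $\Omega_s$. By Lemmas 3 and 5, there is a $\kappa_0=\kappa_0(\eta)\in(0,1]$ such that $P(\langle J\rangle<\kappa_0u^2)\le2\eta$ for all large $A$.

Set $\tau=\sqrt{\eta\kappa_0}$ and $\kappa=\tau\kappa_0/2$. The inequality $x\ge x^2-x^4$ for $x\ge0$, applied to $\tau|J|/u$, gives the decomposition with

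$$W_s=X_s+\frac J2+\frac{\tau}{2u}\big(J^2-\langle J\rangle\big),\qquad F_s=F'+\kappa u\,\mathbf 1\{\langle J\rangle<\kappa_0u^2\}+\frac{\tau^3J^4}{2u^3}.$$

We have $EW_s^2\le Cu^2$ and $EF_s\le C\eta\kappa u+Cu/A^{1/4}$. Choose $\eta$ small and then $A$ large.

Each $W_s$ is the final value of a martingale that starts at zero and moves only at visits to $s$. Only one member of $\mathcal C(M)$ is visited at a time, so the $W_s$ are orthogonal. □

**Limits on the profit.** For a pure node $v$, let $\hat Y_v$ be defined like $Y_v$, but with $P_v$ replaced by the CTW mixture over all subtrees rooted at $v$.

**Lemma 7.** *There is a $c_1>0$ such that, with $\beta=c_1\Lambda$ and $M_0=\beta/\gamma$, the variable*

$$\Xi=\sum_{v\text{ pure},\ M_v>M_0}(Y_v+\beta)^++\sum_{v\in\mathcal C(M_0)}(\hat Y_v+\beta)^+$$

*satisfies $E\,\Xi\le CN\gamma/\Lambda$ for all small $\gamma$ and large $N$.*

*Proof.* By Lemma 3 there are $O(N\gamma/\Lambda)$ terms, so we may ignore a constant in each. Write $Y_v=rN_v+\ln L_v$ and $\hat Y_v=rN_v+\ln\hat L_v$, where $r=r(\theta_v)$. The likelihood ratios $L_v$ and $\hat L_v$ have mean one. Hence the positive parts of their logarithms have mean at most one.

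In the first sum, Lemma 3 now gives $E[(Y_v+\beta)^+;\Omega_v^c]\le C$. On $\Omega_v$, for small $c_1$ and $\gamma$, Lemma 2 and (4) give $Y_v+\beta\le\Phi_v-c\Lambda$, where $\Phi_v\ge0$ and $\|\Phi_v\|_4\le C\sqrt{\gamma M_v}$. Therefore

$$E[(Y_v+\beta)^+;\Omega_v]\le C\min\big\{\sqrt{\gamma M_v},\ (\gamma M_v)^2/\Lambda^3\big\}.$$

Group the nodes according to $2^jM^*<M_v\le2^{j+1}M^*$. By Lemma 3 these bounds add up to at most

$$\frac{CN\Lambda}{M^*}\sum_{j\in\mathbb Z}\min\{2^{-j/2},2^j\}\le\frac{CN\gamma}{\Lambda}.$$

For the second sum, put $m=\lceil\gamma^{-1/2}\rceil$ and $j=\lfloor\ln\gamma/(4\ln\delta)\rfloor$. For small $\gamma$, each of the nodes $v,0v,\dots,0^jv$ has at least $\gamma^{-3/4}$ expected visits. Let $\Omega'$ be the event that each of them receives at least $m$ bits by time $N$, with the frequency of ones in its first $m$ bits within $m^{-1/3}$ of $\theta_v$. Lemma 3 and Hoeffding's inequality give $1-P(\Omega')\le C\sqrt\gamma$.

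Now $E[\hat L_v;\Omega']$ is the probability of $\Omega'$ under a modified process. In this process a subtree at $v$ is drawn from the prior, and its estimators generate the bits that they receive. Except with probability $2^{-j-1}$, one of our $j+1$ nodes is a leaf of that subtree. The bits at this leaf then follow the discounted KT distribution.

On strings of length $m$, that distribution is at most $\lambda^{-m^2/2}\le C$ times the regular KT distribution. The latter gives $k$ ones with probability $4^{-m}\binom{2k}k\binom{2m-2k}{m-k}$, which is at most $C/m$ in the required range. Thus

$$E[\hat L_v;\Omega']\le2^{-j-1}+Cm^{-1/3}\le C\gamma^{c_2},$$

where $c_2>0$ does not depend on $c_1$.

Since $r\le C\gamma$, we can choose $c_1$ so that $\beta'=\beta+2rM_0\le c_2\Lambda$. Then

$$E(\hat Y_v+\beta)^+\le rE[N_v;\Omega_v^c]+e^{\beta'}E[\hat L_v;\Omega']+1+\beta'(1-P(\Omega'))\le C.\qquad\square$$

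*Proof for Theorem 1.* We first show that small $\gamma$ resolves the source. Let $v$ be an internal node of $S$ and put $\bar\theta=\sum\pi_s\theta_s/\pi_v$, where sums run over the $s\in S$ below $v$. Minimality of $S$ gives $\pi_vH(\bar\theta)>\sum\pi_sH(\theta_s)$, where $H$ is the binary entropy.

By Lemma 2, the code length of these leaves divided by $N$ tends to $\sum\pi_sH(\theta_s)+O(\gamma)$. At $v$ we use $-\ln p(y)\ge-\ln\bar\theta(y)-C|p-\bar\theta|$. The process induced on the visits to $v$ is stationary and ergodic with mean $\bar\theta$. The time average of $|p_k-\bar\theta|$ therefore converges almost surely, and its limit tends to zero with $\gamma$ by the mean ergodic theorem. So, for small $\gamma$, the code at $v$ is longer by an amount linear in $N$.

Now assume that $\gamma$ resolves the source, and let $\mathcal S$ be the set of refinements of $S$, including $S$. Any other tree has a leaf that is internal in $S$. Replacing that leaf by the part of $S$ below it shows that $\nu_N(\mathcal S)\to1$ in probability. Also $-\ln\nu_N(\mathcal S)\le-\ln(w(S)P_S)=O(N)$, so $E\ln\nu_N(\mathcal S)=o(N)$.

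The sum $\sum_{v\in T}r(\theta_v)N_v$ is the same for all $T\in\mathcal S$, and it has mean $N\rho$. Hence

$$R_N=N\rho-EG+o(N),\qquad G=\ln\sum_{T\in\mathcal S}w(T)\exp\Big(\sum_{v\in T}Y_v\Big).\tag{6}$$

In proving (b) we may replace $\nu_N$ by its conditional version $\nu$ on $\mathcal S$.

*Lower bound on $EG$.* Apply Lemma 6 with $\varepsilon=1/2$. Start from $\mathcal C(M)$ and split each leaf once if this increases the sum of the $Y_v$. The resulting tree has prior weight at least $2^{-4|\mathcal C(M)|}$. So $G\ge\sum_{s\in\mathcal C(M)}\Gamma_s$, and

$$EG\ge\frac{\kappa uN}{2M}\ge\frac{cN\gamma}{\Lambda}.$$

*Upper bound on $EG$.* For small $\gamma$, let $T^0$ be $T$ with everything strictly below $\mathcal C(M_0)$ removed. Summing first over the removed subtrees gives

$$\sum_{T\in\mathcal S}w(T)\exp\Big(\sum_{v\in T}Y_v+\beta|T^0|\Big)\le e^\Xi.$$

By Jensen's inequality,

$$G+\beta\sum_T\nu(T)|T^0|\le\Xi.\tag{7}$$

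Lemma 7 gives $EG\le CN\gamma/\Lambda$. When $\gamma$ is bounded away from zero, the same bound follows from $EG\le N\rho$, which is nonnegativity of redundancy. With (6), this proves (a).

*Leaves with many visits.* Apply Lemma 6 with a given $\varepsilon$, and take $K\ge A$. For a pure node $v$ with $M_v>KM^*$, let $\sum_s$ run over the members of $\mathcal C(M)$ below $v$. Their number lies between $M_v/M$ and $M_v/(\delta M)$.

Replacing the leaf $v$ by the subtree constructed in the lower bound is an injective map on trees. It multiplies posterior weight by at least $e^{I}$, where $I=\sum_s\Gamma_s-Y_v$. If $\nu_v$ is the posterior probability that $v$ is a leaf, it follows that $\nu_vI\le\nu_ve^I\le1$. Lemma 6 now gives

$$\kappa u\frac{M_v}{M}\nu_v\le1+|Y_v|+\Big|\sum_sW_s\Big|+\nu_v\sum_sF_s.$$

By (4) and orthogonality, the first three terms have total mean at most $C\sqrt{\gamma M_v}$. By Lemma 3 and dyadic grouping, these bounds sum over $v$ to at most $CN\sqrt{\gamma/(KM^*)}$.

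Each $s$ lies below at most one leaf of a tree, so the last terms have total mean at most $\varepsilon\kappa uN/(\delta M)$. Dividing by $\kappa uN/M$ gives

$$E\sum_{M_v>KM^*}\pi_v\nu_v\le\frac C\kappa\sqrt{\frac AK}+\frac\varepsilon\delta,$$

which is at most $C\varepsilon$ for large $K$.

*Leaves with few visits.* For small $\gamma$, (7) and $EG\ge0$ give $E\sum_T\nu(T)|T^0|\le CN/M^*$. A leaf with $M_v<M^*/K$ lies below a leaf of $T^0$ with at most $\max\{M^*/K,M_0\}$ expected visits. Thus

$$E\sum_{M_v<M^*/K}\pi_v\nu_v\le C\max\{1/K,1/\Lambda\}.$$

This is at most $\varepsilon$ when $K$ is large and $\gamma$ is below some $\gamma_\varepsilon$.

For $\gamma\ge\gamma_\varepsilon$, the number $M^*$ is bounded. A node of $\mathcal C(\varepsilon)$ is visited by time $N$ with probability at most $\varepsilon$. If it is not visited, the posterior below it is the prior, under which any path continues for $j$ more levels with probability $2^{-j}$. Leaves with $M_v\le\delta^j\varepsilon$ lie at least $j$ levels below $\mathcal C(\varepsilon)$, so their expected total mass is at most $\varepsilon+2^{-j}$. Choose $j$ with $2^{-j}\le\varepsilon$, and then $K$ with $M^*/K\le\delta^j\varepsilon$. Rescaling $\varepsilon$ proves (b). □

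**Corollary 8.** *In the setting of Theorem 1(b), a tree drawn from the posterior has at least $N\gamma/(2K\Lambda^2)$ leaves with probability at least $1-2\varepsilon$. At most $KN\gamma/\Lambda^2$ of its leaves suffice to carry expected mass $1-\varepsilon$.*

*Proof.* Each leaf with $M_v\in[M^*/K,KM^*]$ has mass between $M^*/(KN)$ and $KM^*/N$. By Markov's inequality, such leaves carry at least half of the mass with probability at least $1-2\varepsilon$. □

**Remark 9.** *For fixed $\gamma$ and $\varepsilon$, the proof needs splitting to be allowed only at nodes with $M_v$ bounded away from zero. Theorem 1 therefore also holds for finite depths $D=D_N$ with $N(1-\delta)^{D_N}\to0$. A sufficiently large multiple of $\ln N$ is enough.*

## 3 Discounted Estimation in a Tree of Bounded Depth

A fixed depth limits the number of unnecessary splits, but it does not make the posterior consistent.

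**Theorem 10.** *Let $\gamma\in(0,1)$ and $d_0\le D<\infty$. Suppose that $k\ge1$ leaves of $S$ have depth less than $D$. Then*

$$\liminf_N\nu_N(S)=0\ \text{ almost surely},\qquad\limsup_NE\,\nu_N(S)\le2^{-k}.$$

*If the source is memoryless, then $R_N=N\rho-\Theta(\sqrt N)$. If also $D=1$, the fraction of times $t\le N$ with $\nu_t(S)>1/2$ converges in distribution to the arcsine law.*

We use two standard facts about martingales with bounded increments (Durrett 2019, Hall and Heyde 1980).

- Almost surely, such a martingale either converges to a finite limit or has limit superior $+\infty$ and limit inferior $-\infty$.
- If the predictable covariance matrix of a vector of such martingales, divided by $N$, tends to a constant matrix, then the paths scaled by $\sqrt N$ converge in law to Brownian motion with that covariance.

We also need the steady state version of (3). It is a continuous function $g(b)$ of the discounted count $b\in[0,\lambda/\gamma]$ of ones in an infinite past. For fixed $\gamma$ the series (3) converges geometrically, so $g_k-g(b)\to0$ uniformly when that past ends in $y_{1:k}$.

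*Proof for Theorem 10.* For each of the $k$ leaves put $\Delta_s=\ln(P_{0s}P_{1s}/P_s)$. A split multiplies prior weight by at least $1/4$, so

$$\nu_N(S)\le\prod_s\big(1+e^{\Delta_s}/4\big)^{-1}.\tag{8}$$

By (1), $\Delta_s$ stays within $6B$ of the unstopped martingale $X^{0s}+X^{1s}-X^s$, which has bounded increments.

Apply Lemma 4(i) to the fair coin, for which $d_0=0$. It shows that some finite word produces an alternating run of $\ell$ visits to $s$. Under our source this word occurs with positive frequency. By Lemma 4(ii), the martingale does not converge, and its predictable quadratic variation grows at least linearly. Hence $\limsup\Delta_s=\infty$, and (8) proves the first claim.

Replacing each $g_k$ by $g$ and applying the ergodic theorem shows that this quadratic variation divided by $N$ has a constant limit, which must be positive. The martingales of different leaves never move at the same time. The scaled paths of the $\Delta_s$ therefore converge to independent nondegenerate Brownian motions. The mean of the right side of (8) tends to $2^{-k}$.

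For a memoryless source, (6) is exact and $G=\max_T\sum_{v\in T}Y_v+O(1)$. Each of the finitely many sums has $L^2$ norm $O(\sqrt N)$, so $EG=O(\sqrt N)$. Comparing the root with its two children gives $EG\ge E\Delta_\emptyset^+-O(1)$, which is at least of order $\sqrt N$.

When $D=1$ we have $\nu_t(S)=1/(1+e^{\Delta_\emptyset})$. The last claim then follows from Lévy's arcsine law for the time Brownian motion spends below zero. □

The posterior can converge to the memoryless model when that model is false.

**Theorem 11.** *For all $\gamma,\theta\in(0,1)$ there is an $\varepsilon_0>0$ with the following property. Let $1\le D<\infty$ and $0<\varepsilon<\varepsilon_0$, and let the source be the Markov chain*

$$P(x_t=1\mid x_{t-1})=\theta+\varepsilon(x_{t-1}-\theta).$$

*Then, almost surely, the posterior probability of the memoryless tree tends to one exponentially fast.*

**Lemma 12.** *For all $\gamma,\theta\in(0,1)$, the function $g$ is strictly increasing.*

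*Proof.* Let $a=\lambda/\gamma-b$. Separating the two logarithms in $f$ gives $g(b)=\Psi_\theta(b)-\Psi_{1-\theta}(a)-\ln\frac\theta{1-\theta}$, where

$$\Psi_\theta(b)=\ln(b+\tfrac12)+\theta\sum_{j\ge1}E\ln\Big(1+\frac1{\zeta_j}\Big),\qquad\zeta_j=b+\frac{\lambda^{-j}}2+\sum_{i=2}^j\lambda^{1-i}y_i,$$

and the $y_i$ are i.i.d. Bernoulli($\theta$).

We have $\zeta_j>b+\frac12+y_2+\dots+y_j$. The sum $y_2+\dots+y_j$ takes each value $k\ge0$ for an expected number $1/\theta$ of indices $j$. Therefore

$$\theta\sum_{j\ge1}E\frac1{\zeta_j(\zeta_j+1)}<\sum_{k\ge0}\frac1{(b+\frac12+k)(b+\frac32+k)}=\frac1{b+\frac12}.$$

This says that $\Psi_\theta'>0$. The same holds for $\Psi_{1-\theta}$, and $a$ decreases as $b$ increases. □

*Proof for Theorem 11.* Identity (1) holds for every string, so we may use it at every node with the same parameter $\theta$. For a fixed tree $T$ it gives

$$\ln P_T-\sum_{t\le N}\ln\theta(x_t)+Nr(\theta)=\sum_{t\le N}(x_t-\theta)g^{(t)}+O(1),$$

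where $g^{(t)}$ is the coefficient at the leaf visited at time $t$. Replacing $x_t-\theta$ by its conditional mean $\varepsilon(x_{t-1}-\theta)$ changes the right side by $o(N)$ almost surely. Divide by $N$ and apply the ergodic theorem.

For the memoryless tree the limit is $\varepsilon E[(x_0-\theta)g(b)]$, with $b=\sum_{i\ge0}\lambda^{i+1}x_{-i}$. As $\varepsilon\to0$, the expectation tends to its value for independent bits. That value is positive by Lemma 12.

For $S=\{0,1\}$ the limit is $\varepsilon\theta(1-\theta)(\bar g_1-\bar g_0)$, where $\bar g_a$ is the steady state mean of $g$ for i.i.d. input with parameter $\theta+\varepsilon(a-\theta)$. By continuity this limit is $o(\varepsilon)$.

So for small $\varepsilon$ the memoryless tree beats $S$ by an amount linear in $N$. Each of the finitely many other trees refines $S$, and by Lemma 2 it has the same code length as $S$ up to $o(N)$. □

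## 4 Implications for Compression and Change Detection

**Compression.** Comparison with the true tree gives $R_N\le N\rho+O(1)$. Theorem 1 improves the linear term of this bound and determines the order of the improvement. Since $\rho\sim\gamma/4$, deep trees recover a fraction $\Theta(1/\ln(1/\gamma))$ of the cost of discounting as $\gamma\to0$. They do so even when no context carries any information about the next bit. On memoryless data, Theorem 10 shows that a fixed depth loses this linear gain.

**Change detection.** For regular CTW of bounded depth, the posterior settles on stationary tree data, so a later change of the preferred tree is evidence of a change in the source. That reasoning fails after discounting. On independent bits with $D=1$, the preferred tree changes infinitely often, and the log posterior odds are typically of order $\sqrt N$. A detector that compares these odds with any fixed threshold will almost surely raise a false alarm.

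## 5 Conclusion

A fixed discount per visit gives all refinements of the true tree the same redundancy rate, and random fluctuations then decide between them. At bounded depth this prevents convergence to any true tree that can still be refined. At unbounded depth it produces leaves with order $\ln^2(e/\gamma)/\gamma$ visits and saves order $\gamma/\ln(e/\gamma)$ nats per bit. We have not determined the leading constants, and the results do not cover the decreasing discount rates also proposed by O'Neill et al. (2012).
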